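# A SHORT PROOF OF THE APPROXIMATION SCHEME FOR A CLASS OF ROBUST OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agra, Santos, Nace and Poss studied the maximization of a sum of convex piecewise linear functions of $n$ cumulative sums over the budgeted uncertainty polytope. They obtained a pseudo-polynomial algorithm for integer deviations, and a fully polynomial time approximation scheme (FPTAS) under an assumption comparing the coefficients with the optimal value. We derive both results from one short lemma, which uses only that a convex function on an interval is largest at an endpoint. No data are rounded. When the summands are nonnegative, as in lot-sizing, the assumption can be dropped, and the scheme takes $O(n^2\Gamma/\epsilon)$ operations for an integer budget $\Gamma$.

**Key words.** Robust optimization, Budgeted uncertainty, Dynamic programming, FPTAS.

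## 1. Introduction

A robust optimization problem is often solved by generating scenarios only when they are needed. Each iteration then calls for a worst scenario for the current solution $z$. Agra, Santos, Nace and Poss [1] studied this step for the cost

$$f(\xi^\Sigma,z)=\sum_{i=1}^n\max\{g_i(\xi_i^\Sigma,z),\,h_i(\xi_i^\Sigma,z)\},\qquad \xi_i^\Sigma=\xi_1+\dots+\xi_i, \tag{1.1}$$

where $g_i$ and $h_i$ are affine. The scenarios range over the polytope of Bertsimas and Sim [2],

$$\Xi^\Gamma=\{\xi:\ \xi_i=\bar\xi_i+\widehat\xi_i\eta_i\ \ (i=1,\dots,n),\ \ \|\eta\|_\infty\le1,\ \ \|\eta\|_1\le\Gamma\},$$

with positive integer deviations $\widehat\xi_i$ and $0<\Gamma\le n$. The adversarial problem is

$$(\mathbf{AP})\qquad \max_{\xi\in\Xi^\Gamma}f(\xi^\Sigma,z).$$

The central result of [1] is that (**AP**) can be solved in pseudo-polynomial time and, under an assumption on the coefficients, admits an FPTAS [1, Lemmas 3.2 and 3.4]. We give a simpler proof of this result.

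### 1.1. Contributions and literature review

The FPTAS of [1] follows Ibarra and Kim [7]. It scales and rounds the deviations, solves the rounded instance exactly, and compares the two instances at their respective optima. The scaling factor depends on a lower bound for the optimum and on the largest coefficient, which is why an assumption relating the two is needed.

We leave the instance unchanged. We group partial scenarios by the budget they have used and by their approximate cost so far. In each group we keep the two with the smallest and the largest cumulative deviation. The remaining cost is convex in the cumulative deviation, so one of these two is nearly as good as any discarded one. This is the whole argument (Lemma 3.1). It needs no scaled instance and no precomputed bound on the optimum.

The argument gives the FPTAS under the assumption of [1], and without that assumption when the summands in (1.1) are nonnegative. It also yields in a few lines the time-window algorithm of [1, Lemma 5.3], which has a separate recursion there. We claim no simplification of the basic exact algorithm, which is that of [1] written with labels, or of the standard ellipsoid step that leads to the robust problem.

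The ingredients have precedents. Thinning a dynamic program by intervals of objective values goes back to Sahni [11]; see Woeginger [12] for a general treatment. Keeping two extreme states per cell appears in the scheduling and quadratic knapsack schemes of Kovalyov and Kubiak [10] and Kellerer and Strusevich [9]. Our contribution is the observation that convexity makes this device sufficient for (**AP**).

Dynamic programming was applied to adversarial inventory problems by Bienstock and Özbay [3]. Among later works, Guillaume, Kasperski and Zieliński [5] obtain approximation schemes for a different model, in which the budget applies to the cumulative demands themselves. Halman and Nannicini [6] treat adjustable multistage problems by means of $K$-approximation sets.

### 1.2. Structure of the paper

Section 2 states the theorem and Section 3 proves it, using no outside result. Section 4 draws the consequences for the robust problem. Section 5 contains two extensions.

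## 2. The framework

### 2.1. The adversarial problem

Fix $z$, and let $f_i(\phi)$ be the $i$-th summand of (1.1) at $\xi_i^\Sigma=\bar\xi_1+\dots+\bar\xi_i+\phi$. Then (**AP**) asks for the maximum, denoted by $\mathrm{opt}$, of

$$F(\eta)=\sum_{i=1}^n f_i\Big(\sum_{t=1}^i\widehat\xi_t\eta_t\Big)\qquad\text{subject to }\|\eta\|_\infty\le1,\ \|\eta\|_1\le\Gamma.$$

We allow the $f_i$ to be any convex functions $\mathbb R\to\mathbb R$ that can be evaluated in $O(1)$ operations. Taking an integer part counts as one operation. Let $\widehat\xi_{\max}$ be the largest deviation, and let $\bar\phi$ be the sum of the $\lceil\Gamma\rceil$ largest deviations.

**Theorem 2.1.** *Let $\Gamma$ be an integer and $0<\epsilon<1$.*

1. *Problem (**AP**) can be solved in $O(n\Gamma\bar\phi)$ operations.*
2. *If every $f_i$ is nonnegative, a scenario of value at least $(1-\epsilon)\,\mathrm{opt}$ can be found in $O(n^2\Gamma/\epsilon)$ operations.*
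3. *If every $f_i$ is $\lambda$-Lipschitz and $\lambda\widehat\xi_{\max}\le\mathcal P(n)\,\mathrm{opt}$ for a given polynomial $\mathcal P\ge1$, such a scenario can be found in $O(n^3\Gamma^2\mathcal P(n)/\epsilon)$ operations.*

*The same holds when only upward deviations ($\eta\ge0$) are allowed. For fractional $\Gamma$, the bounds hold with $\lceil\Gamma\rceil$ in place of $\Gamma$ and an extra factor $n$ in part 1.*

Part 1 is [1, Lemma 3.2]. Part 3 contains [1, Lemma 3.4]. Indeed, Assumption 1 of [1] provides $\chi>0$ such that $\widehat\xi_{\max}\chi\le\mathrm{opt}$ and the coefficients of the $g_i$ and $h_i$ are at most $\mathcal P(n)\chi$ in absolute value. So we may take for $\lambda$ the largest absolute slope. (The absolute value is printed outside the maximum in [1, (3.7)]. We read it inside, as the error estimate and the example given there require.)

The proof in [1] gives the running time $O(n^2\Gamma^3\mathcal P(n)/\epsilon)$. This is smaller than the bound of part 3 by a factor $n/\Gamma$, and larger than that of part 2 by a factor $\Gamma^2\mathcal P(n)$.

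### 2.2. Illustration: robust lot-sizing

Let $D_i$ be the nominal demand minus the production, both accumulated up to period $i$. With backlog and holding costs $c_i^B,c_i^H\ge0$, we have

$$f_i(\phi)=\max\{c_i^B(D_i+\phi),\,-c_i^H(D_i+\phi)\}\ge0.$$

Hence part 2 applies to every instance. In [1], Assumption 1 is verified for this problem when $\max_i\{c_i^B,c_i^H\}/\min\{c_n^B,c_n^H\}$ is polynomially bounded.

## 3. A dynamic programming algorithm

Until Section 3.4, $\Gamma$ is an integer. Let $E$ be the set of vectors in $\{-1,0,1\}^n$ with at most $\Gamma$ nonzero entries. Every linear function attains its maximum over the feasible $\eta$ at a point of $E$, by the greedy choice. So the feasible set is the convex hull of $E$, and since $F$ is convex, $\mathrm{opt}=\max_E F$.

### 3.1. Labels

A *label* of length $j$ is a vector $p$ formed by the first $j$ entries of a member of $E$. Let $\gamma(p)$ be its number of nonzero entries. Its cumulative deviation and its cost so far are

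$$\phi(p)=\sum_{t=1}^j\widehat\xi_tp_t,\qquad v(p)=\sum_{i=1}^j f_i\Big(\sum_{t=1}^i\widehat\xi_tp_t\Big).$$

The algorithm starts from the list $L_0$ containing the empty label. For $j=1,\dots,n$, it forms the list $M_j$ of all labels obtained by appending one entry to a label of $L_{j-1}$, and keeps a sublist $L_j\subseteq M_j$. It returns a label of $L_n$ with the largest $v$. A label is stored as $(\gamma,\phi,v)$ with a pointer to its parent, so creating it takes $O(1)$ operations.

**Lemma 3.1.** *Let $\delta\ge0$. Suppose that for every $j$ and every $p\in M_j$ there are $p^-,p^+\in L_j$, possibly equal, such that*

$$\gamma(p^\pm)=\gamma(p),\qquad \phi(p^-)\le\phi(p)\le\phi(p^+),\qquad v(p^\pm)\ge v(p)-\delta. \tag{3.1}$$

*Then the returned scenario has value at least $\mathrm{opt}-n\delta$.*

*Proof.* Let $\mathrm{opt}_j$ be the largest value of a member of $E$ that begins with a label of $L_j$. Thus $\mathrm{opt}_0=\mathrm{opt}$, and $\mathrm{opt}_n$ is the returned value. Write a vector attaining $\mathrm{opt}_{j-1}$ as $(p,r)$, with $p\in M_j$ and $r=(r_{j+1},\dots,r_n)$. For $q\in\{p,p^-,p^+\}$ we have $(q,r)\in E$ and

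$$F(q,r)=v(q)+C(\phi(q)),\qquad\text{where}\quad C(x)=\sum_{i>j}f_i\Big(x+\sum_{t=j+1}^i\widehat\xi_tr_t\Big).$$

Since $C$ is convex, $C(\phi(q))\ge C(\phi(p))$ for $q=p^-$ or $q=p^+$. Hence $\mathrm{opt}_j\ge\mathrm{opt}_{j-1}-\delta$. □

### 3.2. Exact algorithm

*Proof of Theorem 2.1, part 1.* For each pair $(\gamma,\phi)$, keep one label of $M_j$ with the largest $v$. Then (3.1) holds with $p^-=p^+$ and $\delta=0$. As $\phi$ is an integer in $[-\bar\phi,\bar\phi]$, each of the $n$ steps fills a table with $O(\Gamma\bar\phi)$ cells. □

### 3.3. Fully polynomial time approximation scheme

*Proof of Theorem 2.1, parts 2 and 3.* Cut the range of $v$ on $M_j$ into $N$ intervals of equal length. For each value of $\gamma$ and each interval, keep one label with the smallest $\phi$ and one with the largest. Each step fills a table with $O(\Gamma N)$ cells, so the algorithm takes $O(n\Gamma N)$ operations.

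Let $\Delta$ be the largest difference between the costs $v$ of two labels of equal length. Then (3.1) holds with $\delta=\Delta/N$, and the error is at most $n\Delta/N$.

In part 2, $0\le v(p)\le F(p,0,\dots,0)\le\mathrm{opt}$. So $\Delta\le\mathrm{opt}$, and $N=\lceil n/\epsilon\rceil$ suffices.

In part 3, all cumulative deviations lie in $[-\Gamma\widehat\xi_{\max},\Gamma\widehat\xi_{\max}]$. So $\Delta\le2n\Gamma\lambda\widehat\xi_{\max}\le2n\Gamma\mathcal P(n)\,\mathrm{opt}$, and $N=\lceil2n^2\Gamma\mathcal P(n)/\epsilon\rceil$ suffices. □

For rational data in (1.1), all numbers computed have polynomial encoding length. Both schemes are therefore fully polynomial in the bit model as well.

### 3.4. General uncertainty set

We now prove the last two assertions of the theorem.

*Upward deviations.* Remove from $E$ the vectors with a negative entry. Nothing else changes.

*Fractional $\Gamma$.* Put $\Gamma^F=\Gamma-\lfloor\Gamma\rfloor$. Let $E$ consist of the vectors with at most $\lfloor\Gamma\rfloor$ entries $\pm1$, at most one entry $\pm\Gamma^F$, and zeros elsewhere. The greedy argument again gives $\mathrm{opt}=\max_EF$. Let $\gamma(p)$ be the pair counting the two kinds of nonzero entries of $p$. It takes $2\lceil\Gamma\rceil$ values, and Lemma 3.1 and Section 3.3 apply as written.

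In Section 3.2, $\phi(p)$ is now an integer in $[-\bar\phi,\bar\phi]$ plus one of the $2n+1$ offsets $0,\pm\Gamma^F\widehat\xi_t$. Indexing the table by the offset too costs a factor $O(n)$. This completes the proof of Theorem 2.1.

## 4. The robust problem

Let $f$ be as in (1.1), with rational data, and put $G(z)=\max_{\xi\in\Xi^\Gamma}f(\xi^\Sigma,z)$. Corollary 3.3 and Lemma 3.5 of [1] concern, respectively,

$$(\mathbf P)\quad\min\{c^Tz:\ z\in\mathcal Z,\ G(z)\le d^Tz\}$$

and

$$(\mathbf P')\quad\min\{c^Tz+\theta:\ z\in\mathcal Z,\ G(z)\le\theta\}.$$

Here $\mathcal Z$ is nonempty and convex, with a polynomial time separation oracle. We make explicit two things that are implicit in [1]. One is the sign condition $c^Tz\ge0$, used in [1, (3.9)]. The other is the size information required by the ellipsoid method.

We use the following facts from [4, Theorems 6.4.1, 6.4.9 and 3.2.1] about a set $K$ given by a separation oracle.

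* **(E1)** Let $K$ be a rational polyhedron with a known bound on its facet complexity, that is, on the encoding length of each inequality in some description of $K$. In oracle-polynomial time one can find a point of $K$ or assert that $K$ is empty, and one can optimize a linear function over $K$.
* **(E2)** Let $K$ be closed, convex and contained in a known ball, and let $\sigma>0$. In time polynomial in the input and $\log(1/\sigma)$, the ellipsoid method reaches a point accepted by the oracle or certifies that $\operatorname{vol}K\le\sigma$.

The use of approximate separation below is standard; see, for instance, [8].

**Corollary 4.1.** *Let $\mathcal Z$ be a rational polyhedron with a known polynomial bound on its facet complexity. Then (**P**) can be solved in pseudo-polynomial time. If moreover $c^Tz\ge0$ on $\mathcal Z$, and part 2 or part 3 of Theorem 2.1 applies throughout $\mathcal Z$ (with a fixed $\mathcal P$), then $(\mathbf P')$ has an FPTAS.*

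*Proof.* Given a point $z^*$ and a scenario $\xi$ coming from $E$, keep in each maximum of (1.1) a piece that is active at $z^*$. This gives an affine function $\ell\le G$ with $\ell(z^*)=f(\xi^\Sigma,z^*)$. The function $G$ is the maximum of finitely many such functions, each of polynomial encoding length. Hence (**P**) and $(\mathbf P')$ are linear programs of polynomial facet complexity. If $G(z^*)>d^Tz^*$, part 1 of the theorem yields the violated inequality $\ell(z)\le d^Tz$. The first claim follows from (E1).

For the second, let $\omega\ge0$ be the optimal value of $(\mathbf P')$. Given $\tau\ge0$, run the feasibility algorithm of (E1) on

$$K_\tau=\{z\in\mathcal Z:\ c^Tz+G(z)\le\tau\}.$$

Queries outside $\mathcal Z$ are answered by the oracle of $\mathcal Z$. At a query $z^*\in\mathcal Z$, the FPTAS for (**AP**) gives $\ell$ with $\ell(z^*)\ge(1-\epsilon)G(z^*)$. If $c^Tz^*+\ell(z^*)>\tau$, return the valid inequality $c^Tz+\ell(z)\le\tau$. Otherwise stop and declare *success*: the pair $(z^*,\ell(z^*)/(1-\epsilon))$ is feasible for $(\mathbf P')$ and costs at most $\tau/(1-\epsilon)$.

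Until we stop, every answer is a correct separation answer for $K_\tau$, so the run takes polynomial time. If $\tau\ge\omega$, the algorithm cannot assert that $K_\tau$ is empty, and any point of $K_\tau$ it returns passes our test. Thus every $\tau\ge\omega$ succeeds.

The facet complexity gives a polynomially bounded $B$ with $\omega\in\{0\}\cup[2^{-B},2^B]$. If $\tau=0$ succeeds, we have an optimal solution. Otherwise bisect $[0,2^B]$, keeping a failed left end and a successful right end, until the length is at most $\epsilon2^{-B}$. The right end is then at most $(1+\epsilon)\omega$, so its solution costs at most $\frac{1+\epsilon}{1-\epsilon}\omega$. Rescaling $\epsilon$ finishes the proof. □

*Other convex sets.* For any convex $\mathcal Z$, the first paragraph of the proof gives a pseudo-polynomial separation oracle for (**P**), which is what [1, Corollary 3.3] rests on.

For $(\mathbf P')$, keep the hypotheses on $c$ and $f$. Let $\mathcal Z$ be compact and convex, contained in a known ball and containing a ball of known radius. The data give a bound $V\ge1$ of polynomial encoding length on $c^Tz+G(z)$ over $\mathcal Z$. Let $0<\rho\le1$. If $\tau\ge\omega+\rho$, then by convexity $K_\tau$ contains the copy of $\mathcal Z$ shrunk by the factor $\rho/V$ towards a minimizer. With $\sigma$ below the volume of this copy, (E2) shows that $\tau$ succeeds.

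Bisection therefore gives a solution of cost at most $(\omega+2\rho)/(1-\epsilon)$, in time polynomial in the input, $1/\epsilon$ and $\log(1/\rho)$. This is an FPTAS whenever a positive lower bound on $\omega$ of polynomial encoding length is known. In the setting of part 3, and so of [1], the number $\lambda\widehat\xi_{\max}/\mathcal P(n)$ is such a bound, unless $\lambda=0$ and the uncertainty plays no role.

## 5. Extensions

In this section $\Gamma$ is an integer.

### 5.1. Costs of arbitrary sign

When deviations in both directions are allowed, the running time of part 2 is available as soon as the nominal cost $F(0)$ is nonnegative.

**Lemma 5.1.** *Suppose that deviations in both directions are allowed and that a subgradient $\mu_i$ of each $f_i$ at $0$ is given. In $O(n^2\Gamma/\epsilon)$ operations one can find $\eta\in E$ with $\mathrm{opt}-F(\eta)\le\epsilon\,(\mathrm{opt}-F(0))$.*

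*Proof.* Let $T_j(x)=\sum_{i>j}(f_i(0)+\mu_ix)$. Run the algorithm of Section 3.3 with $w(p)=v(p)+T_j(\phi(p))$ in place of $v(p)$ for labels of length $j$. The proof of Lemma 3.1 still applies, because $C-T_j$ is convex and $T_n=0$.

The subgradient inequality gives $w(p)\le F(p,0,\dots,0)\le\mathrm{opt}$. The formula for $w$ is convex in $p$ and equals $F(0)$ at $p=0$. Since $-p$ is also a label, $w(p)\ge2F(0)-w(-p)\ge2F(0)-\mathrm{opt}$. Hence $\Delta\le2(\mathrm{opt}-F(0))$, and $N=\lceil2n/\epsilon\rceil$ suffices. □

### 5.2. Time windows

Consider a fixed tour with hard release times $a_i$, soft deadlines $b_i$ and penalties $s_i\ge0$, as in [1, Section 5.2]. If $\xi_i$ is the travel time into node $i$, the visiting times are $y_0=a_0$ and $y_i=\max\{a_i,\,y_{i-1}+\xi_i\}$. The adversary maximizes $\sum_is_i\max\{0,y_i-b_i\}$ over $\Xi^\Gamma$.

**Lemma 5.2.** *This problem can be solved in $O(n^2\Gamma\bar\phi)$ operations, and approximated within a factor $1-\epsilon$ in $O(n^2\Gamma/\epsilon)$ operations.*

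*Proof.* For $i>j$, the time $y_i$ is a maximum of affine functions of $(y_j,\xi_{j+1},\dots,\xi_i)$. So the objective is convex in $\eta$, and for fixed $r$ the penalty incurred after node $j$ is convex in $y_j$. Lemma 3.1 therefore holds with $y_j$ in place of $\phi$ and the penalty so far as $v$. The penalties are nonnegative, so the proof of part 2 gives the second claim.

For the first, let $k\le j$ be the last index with $y_k=a_k$. Then $y_j$ equals $a_k+\bar\xi_{k+1}+\dots+\bar\xi_j$ plus an integer in $[-\bar\phi,\bar\phi]$. Apply Section 3.2 with the table indexed by $\gamma$, $k$ and this integer. □
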